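# Extraneous Fixed Points in Programmed Higher Order Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Polynomial threshold networks of degree $d\ge 2$ on $n$ nodes, programmed with $m$ random memories by the outer product algorithm, are considered. It is shown that as soon as $m/n\to\infty$, the number of fixed points is $2^{(w_d+o(1))n}$ with high probability. Here $w_d$ is the exponent found by Baldi and Venkatesh for the expected number of fixed points under independent Gaussian interactions. The spin glass exponent thus appears far below the storage capacity and does not depend on the load. An explicit exponent is also obtained for dense associative memories with an even power as energy. For fixed points with a small positive margin, the radius of attraction is determined up to a logarithmic factor to be $\min\{n,\sqrt n\,m^{1/2d}\}$. Fixed points with a linear radius of attraction are polynomially many if $m=o(n^d)$, and exponentially many if $m=\Omega(n^d)$.**

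***Index Terms*—Neural networks, dense associative memory, outer product algorithm, spin glasses, spurious states, radius of attraction.**

## I. INTRODUCTION

An associative memory in the sense of Hopfield [1] stores prescribed states as fixed points of a recurrent network. The storage rule also creates fixed points that nobody asked for. The usefulness of the memory depends on how many there are and on how strongly they attract.

Polynomial interactions of degree $d$ raise the capacity of the outer product algorithm to the order of $n^d/\log n$ memories [2], or $n^d$ if a few errors are tolerated [3]. Such networks have returned to prominence as dense associative memories [4]. Much less is known about their extraneous fixed points.

Baldi and Venkatesh [5] computed the expected number of fixed points of a given margin when the interactions are independent Gaussians. They offered this as a model of a network that has learned nothing, or far too much. They left open the number and the radii of attraction of the extraneous fixed points of programmed higher order networks, and whether the Gaussian calculation has any rigorous bearing on them. We answer these questions for the outer product algorithm at superlinear loads. Informally:

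> Once the number of memories is much larger than the number of nodes, almost every programmed network has as many fixed points, to exponential order, as the Gaussian network has on average. Further learning does not change this exponent. It enlarges the radii of attraction instead, and exponentially many of these become proportional to $n$ exactly when the load reaches the order $n^d$.

For linear interactions, McEliece *et al.* [6] conjectured that the extraneous fixed points are exponentially many, and Komlós and Paturi [7] proved it. Calculations of the expected number by Gardner [8] and by Treves and Amit [9] recover the spin glass exponent as $m/n\to\infty$, which for $d=1$ is far beyond capacity. For dense associative memories, Gayrard [10] constructs polynomially many fixed points by mixing a bounded number of memories. For Gaussian interactions, McKenna and Wu [11] compute the exponent of the expected number in general mixed models. Minzer, Sah, and Sawhney [12] and Dandi, Gamarnik, and Zdeborová [13] carry out numerically assisted second moment analyses for independent pairwise interactions. We know of no earlier determination of the typical exponent for a programmed higher order network.

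The result does not follow from a central limit theorem for the interactions. The available theorem of that kind needs $m\gg n^{2d+1}$ [14] (cf. also [15]). For $m=o(n^d)$, the memories lie in wells that are deeper, by an unbounded factor, than any well of the spin glass.

Our main tool is a selection lemma, which uses a small share of the memories to turn nearly stable states into exact fixed points. Its barrier potential is of the type used by Bansal and Spencer [16] in on-line vector balancing. There the signs of the increments may be chosen. Here nothing may be chosen, and the restoring drift comes from reweighting an exponentially large population of states. Setting aside part of a random instance to repair approximate solutions has a precedent in Ding and Sun [17]. We also use Lindeberg's replacement method, applied to nearly stable states in [13], and Frieze's device [18] of combining a second moment bound with concentration.

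Section II defines the networks. Section III counts their fixed points, and Section IV treats radii of attraction. A second moment calculation and three technical lemmas are deferred to two appendixes.

*Notation:* Logarithms are natural and $\mathbb B=\{-1,1\}$. We write $uv$ for the componentwise product, $|y|$ for the Euclidean norm, and $u_I=\prod_{i\in I}u_i$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\psi=\varphi/\Phi$. "Whp" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line, and never depend on $n$, $m$, or the states.

## II. OUTER PRODUCT NETWORKS

Fix $d\ge2$. The memories $\xi^1,\dots,\xi^m$ are independent and uniform on $\mathbb B^n$. Unless stated otherwise, $m=m_n$ is any sequence with $m/n\to\infty$. Put
$$\lambda=\sqrt{n/m},\qquad L=(m/n)^{1/4d},\qquad M=m^{1/2d}.$$

*Definition 1:* An *outer product network of degree* $d$ has interactions
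$$w_I=a_{k,n}\binom{n-1}{k}^{-1/2}m^{-1/2}\sum_{\mu=1}^m\xi^\mu_I,\qquad |I|=k+1,\quad 1\le k\le d,\tag{1}$$
where $a_{k,n}\to a_k$, $\sum_k a_k^2=1$, and $a_d>0$. Its *energy* and *aligned fields* are
$$H(u)=-\sum_I w_Iu_I,\qquad h_i(u)=\sum_{I\ni i}w_Iu_I.\tag{2}$$
A step of the dynamics reverses any one node with $h_i(u)<0$, and so lowers the energy.

Set $\rho(q)=\sum_k a_k^2q^k$ and $D=\rho'(1)$. Throughout, the network is of one of two types.

- *Homogeneous type:* $a_d=1$, so $D=d$. This includes the usual outer product rule of degree $d$. It also includes the nonhomogeneous rule that uses the unscaled sums $\sum_\mu\xi_I^\mu$ for all $2\le|I|\le d+1$.
- *Power type:* $d$ is odd and, up to scaling and an additive constant, $H(u)=-\sum_\mu\langle\xi^\mu,u\rangle^{d+1}$, as in [4].

For the power type, the coefficient of $x_I$ in $(\sum_i x_i)^{d+1}$ is asymptotic to $(d+1)!\,n^l/(2^l\,l!)$ when $|I|=d+1-2l$. Hence the $a_k$ are the coefficients of $z^d/\sqrt{(2d-1)!!}$ in the orthonormal Hermite basis. In particular, $\rho$ is odd,
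$$D=\frac{d^2}{2d-1}\ge\frac95,\qquad a_1^2=\frac{(d!!)^2}{(2d-1)!!}\le\frac35 .$$

*Definition 2:* A state $u$ is *$\kappa$-stable* if $h_i(u)\ge\kappa$ for all $i$, and $N(\kappa)$ is the number of such states. The *fixed points* are the $0$-stable states. The *radius of attraction* of a fixed point $u$ is the largest $r\le n$ such that every trajectory starting within Hamming distance $r$ of $u$ ends at $u$.

The exponent of [5], with $D$ in place of the degree, is
$$\Sigma(\kappa)=\log2+\max_t\Big\{\log\Phi(t)-\frac{(t+\kappa)^2}{2D}\Big\}.\tag{3}$$
The maximizer $t_\kappa$ is unique, and $\theta:=\psi(t_\kappa)=(t_\kappa+\kappa)/D$. In Appendix A we check that there is $\kappa_0\in(0,1]$ such that, for $0\le\kappa\le\kappa_0$,
$$\begin{gathered}t_\kappa>0,\qquad\theta\le0.403,\qquad D\theta^2\le0.3,\qquad \log2-\Sigma(\kappa)\le0.414,\\ \Sigma(\kappa)>0.55\log2\quad\text{if } d\ge4\text{ is even}.\end{gathered}\tag{4}$$
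From now on $\kappa\in[0,\kappa_0]$ is fixed and $\Sigma=\Sigma(\kappa)$.

Separating the memories in (2) defines multilinear polynomials $F=\sum_kF_k$, with $F_k$ homogeneous of degree $k+1$, and $V=(V_1,\dots,V_n)$, through
$$H(u)=-\lambda\sum_\mu F(\xi^\mu u),\qquad h(u)=m^{-1/2}\sum_\mu V(\xi^\mu u).$$
Let $H_k$ be the part of $H$ that comes from $F_k$. Write $g=g(x)=n^{-1/2}\sum_ix_i$ and $g_\mu=g(\xi^\mu u)$.

Our Gaussian reference field is $G_i(u)=u_i\,\partial_i\mathcal G(u)$, where
$$\mathcal G(u)=\sum_k\frac{a_k}{\sqrt{(k+1)n^k}}\,\langle J^{(k)},u^{\otimes(k+1)}\rangle$$
and the tensors $J^{(k)}$ have independent standard normal entries. With $\tau=uv$ and $q=\langle u,v\rangle/n$,
$$\mathbb E\,G_i(u)G_j(v)=\rho(q)\tau_i\delta_{ij}+\rho'(q)\tau_i\tau_j/n.\tag{5}$$
So, as in [5], $G(u)$ has the law of $(z_i+\zeta)_{i\le n}$, where the $z_i\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,D/n)$ are independent.

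*Lemma 1:* Let $\xi$ be uniform on $\mathbb B^n$.

a) For $y^1,\dots,y^r\in\mathbb R^n$,
$$\Big|\sum_{i_1,\dots,i_r\text{ distinct}}y^1_{i_1}\cdots y^r_{i_r}\Big|\le C_r\prod_{l=1}^r\Big(\Big|\sum_iy^l_i\Big|+|y^l|\Big).\tag{6}$$
On $[-1,1]^n$ we have $|F_k|\le C(1+|g|)^{k+1}$ and $F=c_ng^{d+1}+O((1+|g|)^d)$, where $c_n$ has a positive limit.

b) On $\mathbb B^n$,
$$V_i(x)=x_iA(g)-n^{-1/2}B(g).\tag{7}$$
The polynomials $A,B$ have degrees $d,d-1$. Their coefficients are bounded in $n$, and their leading coefficients have positive limits. Consequently,
$$|\langle y,V(x)\rangle|\le C(1+|g|)^d\big(|\langle y,x\rangle|+|y|\big),\qquad \mathbb E|\langle y,V(\xi)\rangle|^r\le C_r|y|^r.\tag{8}$$

c) $V(\xi u)$ is centered, and $\mathbb E\,V(\xi u)V(\xi v)^T$ differs from the matrix (5) by $o(1)$ in operator norm, uniformly in $u,v$.

d) For each $c_1>0$ there is $c_2>0$ such that, for large $n$, $|q|\le1-c_1$, and nonzero $y,y'$, the correlation of $\langle y,V(\xi u)\rangle$ with $\langle y',V(\xi v)\rangle$ is at most $1-c_2$.

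*Proof:* By inclusion and exclusion, the sum in (6) is a fixed linear combination of the products $\prod_{b\in\mathcal P}\sum_i\prod_{l\in b}y_i^l$ over partitions $\mathcal P$ of $\{1,\dots,r\}$. The partition into singletons has coefficient one. A block $b$ of size at least two contributes at most $\prod_{l\in b}|y^l|$. This gives a).

The same expansion shows that $V_i(x)=x_iP(g-x_i/\sqrt n)$, where $P$ has degree $d$, bounded coefficients, and leading coefficient tending to $a_d/\sqrt{d!}$. Taking even and odd parts in $x_i$ gives b).

The $(i,j)$ entry of the covariance in c) is
$$\sum_ka_{k,n}^2\binom{n-1}k^{-1}\sum_{I\ni i,j,\ |I|=k+1}\tau_I.$$
This agrees with (5) up to $o(1)$ on the diagonal and $o(1/n)$ off it.

For d), by c) it suffices to show that $\langle y,G(u)\rangle-\langle y',G(v)\rangle$ has variance at least $c(|y|^2+|y'|^2)$. The term $k=d$ alone contributes $a_d^2(d+1)$ times the squared norm of the symmetric tensor representing the polynomial
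$$X\mapsto\langle yu,X\rangle\langle u/\sqrt n,X\rangle^d-\langle y'v,X\rangle\langle v/\sqrt n,X\rangle^d.$$
Since $d\ge2$ and $u,v$ are not parallel, unique factorization shows that this vanishes only if $y=y'=0$. The four vectors involved may be rotated into $\mathbb R^4$, so compactness and homogeneity give a bound independent of $n$. □

## III. THE NUMBER OF FIXED POINTS

### A. Nearly Stable States

The first lemma is proved in Appendix A, and the second in Appendix B.

*Lemma 2:* The number $N_G$ of states with $\min_iG_i(u)\ge\kappa$ satisfies $\mathbb EN_G^2\le e^{2n\Sigma+o(n)}$.

*Lemma 3:* Let the first three differentials of $\Psi:\mathbb R^n\to\mathbb R$ satisfy, at every point,
$$|\Psi'[v]|\le C\sqrt n|v|,\qquad|\Psi''[v,v]|\le C|v|^2,\qquad|\Psi'''[v,v,v]|\le C\sum_i|v_i|^3.\tag{9}$$
Put $Z(h)=\sum_ue^{-\Psi(h(u))}$. If $G$ is independent of the memories, then
$$\mathbb E\big(\log Z(G)-\log Z(h)\big)_+=o(n).$$

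*Proposition 1:* For each $\delta>0$ there is $K$ such that, for every $\epsilon>0$, whp at least $e^{n(\Sigma-\epsilon)}$ states satisfy
$$\operatorname{dist}\big(h(u),[\kappa+\delta,K]^n\big)^2\le3\delta^3n.$$

*Proof:* Write $G_i(u)=z_i+\zeta$. The event that $\zeta-\kappa\in[t_\kappa,t_\kappa+1/n]$ and $\min_iG_i(u)\ge\kappa$ has probability $2^{-n}e^{n\Sigma-o(n)}$. Given this event and $\zeta$, each coordinate has a density bounded by one on $[\kappa,\infty)$, with a Gaussian tail. For $K$ large, its mean squared distance from $[\kappa+\delta,K]$ is therefore at most $\delta^3/2$.

Let $N'\le N_G$ count the states with $\min_iG_i(u)\ge\kappa$ and $\operatorname{dist}(G(u),[\kappa+\delta,K]^n)^2\le\delta^3n$. Markov's inequality gives $\mathbb EN'\ge e^{n\Sigma-o(n)}$. By Lemma 2 and the Paley–Zygmund inequality,
$$\mathbb P\big(N'\ge e^{n\Sigma-o(n)}\big)\ge e^{-o(n)}.\tag{10}$$

Convolve $\operatorname{dist}(\cdot,[\kappa+\delta,K])^2$ with a narrow symmetric smooth kernel. The result $\chi$ satisfies $\operatorname{dist}^2\le\chi\le\operatorname{dist}^2+\delta^3$ and $\chi'^2\le4\chi$, and $\chi'',\chi'''$ are bounded. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ up to $2\delta^3$ and to $1$ from $3\delta^3$ on. Put
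$$\Psi(y)=n\,\vartheta\Big(n^{-1}\sum_i\chi(y_i)\Big).$$
Wherever a derivative of $\vartheta$ is nonzero we have $\sum_i\chi'(y_i)^2\le Cn$, and (9) follows.

As a function of the tensors $J^{(k)}$, $\log Z(G)$ is $C\sqrt n$-Lipschitz. It therefore deviates from its mean by $\epsilon n$ with probability at most $2e^{-c\epsilon^2n}$. Since $Z(G)\ge N'$, (10) forces $\mathbb E\log Z(G)\ge n\Sigma-o(n)$. By Lemma 3, $Z(h)\ge e^{n(\Sigma-\epsilon/2)}$ whp. Every state contributes at most one to $Z(h)$, and the states violating the asserted bound contribute at most $2^ne^{-n}$ in all. □

### B. Selection

Proposition 1 controls the fields in mean square, but a fixed point must satisfy every one of its $n$ constraints. The next lemma closes this gap.

*Lemma 4:* For $\alpha,\epsilon>0$ there is $\Theta\ge1$ with the following property. Let $\mathcal A\subset\mathbb B^n$ be a nonrandom set with $|\mathcal A|\ge e^{\alpha n}$. For each $u\in\mathcal A$, let $y(u)$ be a nonrandom vector with $|y(u)|\le\sqrt n/\Theta$. Then whp, uniformly in $\mathcal A$ and $y$, at least $e^{-\epsilon n}|\mathcal A|$ states of $\mathcal A$ satisfy
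$$\max_i|h_i(u)-y_i(u)|<\Theta .$$

*Proof:* Constants in this proof do not depend on $\Theta$. Reveal the memories one at a time, and set
$$z_t(u)=\frac1\Theta\sum_{\mu\le t}\Big(\frac{V(\xi^\mu u)}{\sqrt m}-\frac{y(u)}m\Big),\qquad P(z)=\sum_i(1-z_i^2)^{-10},$$
with $P=\infty$ outside $(-1,1)^n$. Thus $P(z_0)=n$. Call $u$ *alive* at time $t$ if $P(z_s(u))\le2n$ and $|g(\xi^su)|\le m^{1/10d}$ for all $1\le s\le t$. It suffices to find $e^{-\epsilon n}|\mathcal A|$ states alive at time $m$.

*Step 1: Weights.* Suppose $u$ is alive at time $t-1$ and $\nabla:=\nabla P(z_{t-1}(u))\ne0$. Let $e_t(u)$ be $\langle\nabla,V(\xi^tu)\rangle$ divided by its standard deviation given the past. That standard deviation is at least $|\nabla|/2$, by Lemma 1c). In all other cases let $e_t(u)=0$.

Let $\gamma=C_1\lambda/\Theta$, where $C_1$ will depend only on $\alpha$. Obtain $\hat e_t(u)$ by replacing $e_t(u)$ with zero when $|e_t(u)|>1/(4\gamma)$, and then centering given the past. Then $|\hat e_t|\le1/(2\gamma)$, and $\hat e_t$ has conditional variance at most one. Since $\gamma\to0$, (8) shows that $\hat e_t-e_t\to0$ in conditional mean square, uniformly.

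Let $\pi_0$ be uniform on $\mathcal A$, and define
$$\pi_t(u)=\pi_{t-1}(u)\Big(1-\gamma\hat e_t(u)+\gamma\sum_v\pi_{t-1}(v)\hat e_t(v)\Big).\tag{11}$$
The factor in parentheses lies in $[0,2]$, with conditional mean one and conditional variance at most $4\gamma^2$. Each $\pi_t$ is a probability measure on $\mathcal A$, and $\sum_u\pi_t(u)^2$ is a submartingale with mean at most $e^{4\gamma^2m}/|\mathcal A|$.

Call $\pi_t$ *spread* if $\sum_u\pi_t(u)^2\le e^{5\gamma^2m}/|\mathcal A|$. Since $\gamma^2m=C_1^2n/\Theta^2$, Doob's inequality shows that whp every $\pi_t$ is spread. By the Cauchy–Schwarz inequality, a spread measure satisfies
$$\pi_t(\mathcal S)^2\le e^{5C_1^2n/\Theta^2}\,|\mathcal S|/|\mathcal A|\qquad(\mathcal S\subset\mathcal A).\tag{12}$$
We will take $\Theta$ so large that $5C_1^2/\Theta^2<\min\{\epsilon,\alpha/4\}$.

*Step 2: A restoring drift.* Let $\mathbb Q_u$ have density $\pi_m(u)/\pi_0(u)$ with respect to $\mathbb P$. Under $\mathbb Q_u$, the law of $\xi^t$ given the past has as density the factor in (11).

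Choose $c_1$ so that at most $e^{\alpha n/2}$ states $v$ have $|\langle u,v\rangle|>(1-c_1)n$. If $\pi_{t-1}$ is spread, these states carry mass $o(1)$ by (12). If also $u$ is alive and $\nabla\ne0$, Lemma 1d) gives, conditionally on the past,
$$\mathbb E_{\mathbb Q_u}e_t(u)=-\gamma\Big(1-\sum_v\pi_{t-1}(v)\,\mathbb E\,e_t(u)e_t(v)+o(1)\Big)\le-c\gamma.\tag{13}$$

*Step 3: The barrier.* Suppose $u$ is alive at time $t-1$ and $\pi_{t-1}$ is spread. Write $z=z_{t-1}(u)$ and $\Delta z=z_t(u)-z$. From $P(z)\le2n$ we get
$$1-z_i^2\ge(2n)^{-1/10},\qquad|\nabla|\le Cn^{11/10},\qquad\sum_i(1-z_i^2)^{-12}\le C\big(n+\sqrt n|\nabla|\big).$$
For the last bound, use $(1-z_i^2)^{-12}\le|\nabla_i|(1-z_i^2)^{-1}$ when $|z_i|\ge1/2$, and apply the Cauchy–Schwarz inequality.

If $|g(\xi^tu)|\le m^{1/10d}$, then $\max_i|\Delta z_i|\le Cn^{-2/5}$. This is negligible beside the distance to the barrier, so Taylor's formula gives
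$$P(z_t)-P(z_{t-1})\le\Delta_t:=\langle\nabla,\Delta z\rangle+C\sum_i(1-z_i^2)^{-12}(\Delta z_i)^2 .$$
Define $\Delta_t$ by this formula whatever the value of $g(\xi^tu)$. Set $\Delta_t=0$ if $u$ is not alive at time $t-1$ or $\pi_{t-1}$ is not spread.

By (8), the $r$th absolute moment of $\Delta z_i$ is at most $C_r(\Theta\sqrt m)^{-r}$, also under $\mathbb Q_u$. Using (13) and taking $C_1$ large, we obtain the conditional bounds
$$\mathbb E_{\mathbb Q_u}\Delta_t\le\frac{(1-cC_1)\sqrt n|\nabla|+C(n+\sqrt n|\nabla|)}{\Theta^2m}\le\frac{Cn-\sqrt n|\nabla|}{\Theta^2m},$$
$$\mathbb E_{\mathbb Q_u}\Delta_t^2\le\frac{C(|\nabla|^2+n)}m\le\frac{C(n^{11/10}|\nabla|+n)}m .$$

We apply the Dubins–Savage inequality [19]: a martingale starting at zero, with accumulated conditional variance $v_t$, ever reaches $a+bv_t$ with probability at most $1/(1+ab)$. Take $a=n/2$ and $b=n^{-7/10}$. For large $n$, the terms of $bv_t$ that contain $|\nabla|$ are absorbed by the negative drift. Hence, outside an event of $\mathbb Q_u$-probability at most $2n^{-3/10}$,
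$$\max_t\sum_{s\le t}\Delta_s\le n/2+Cn/\Theta^2+Cn^{3/10}\le n,$$
provided $\Theta$ is large.

The $\mathbb Q_u$-probability that some $|g(\xi^tu)|$ exceeds $m^{1/10d}$ is at most $4m\exp(-m^{1/5d}/2)=o(1)$. Let $\mathcal E$ be the event that every $\pi_t$ is spread. Induction on $t$ now shows that, uniformly in $u$,
$$\mathbb Q_u(\mathcal E,\ u\text{ not alive at time }m)=o(1).$$
Averaging over $\pi_0$ gives $\mathbb E[1_{\mathcal E}\,\pi_m(\text{not alive})]=o(1)$. So whp the living states have $\pi_m$-mass at least $1/2$, and (12) completes the proof. □

### C. Memories with Large Overlap

For $m\ll n^d$, a single memory can dominate the field, so an upper bound must treat large overlaps separately. Let
$$\Lambda(u)=\{\mu:|g_\mu|>L\},\qquad\sigma(u)^2=\frac1m\sum_{\mu\in\Lambda(u)}g_\mu^{2d}.$$
A hat on $h$ or $H_k$ means that the memories in $\Lambda(u)$ are omitted. Likewise $\hat V=V1_{\{|g|\le L\}}$. Lemmas 5 and 6 are proved in Appendix B.

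*Lemma 5:* There are $e^{o(n)}$ sets $\Lambda\subset\{1,\dots,m\}$ of size at most $\ell:=4n/L^2$. Whp the following hold.

a) For all $u$, $\sum_{\mu\in\Lambda(u)}g_\mu^2\le4n$. In particular, $|\Lambda(u)|\le\ell$.

b) For all $u$ and $k$, $|\hat H_k(u)|\le Cn$.

c) For all $|\Lambda|\le\ell$ and $p\in\mathbb R^\Lambda$, at least $0.45n$ coordinates of $\sum_{\mu\in\Lambda}p_\mu\xi^\mu$ have modulus at least $|p|/40$.

For use in Section IV, we also track the interactions within small sets of nodes. For $S\subset\{1,\dots,n\}$ of size $k\ge1$, define $T_j$ and the polynomial $U=U_{j,S}$ by
$$T_j(u,S)=\sum_I\binom{|I\cap S|}jw_Iu_I=\frac k{\sqrt{nm}}\sum_\mu U(\xi^\mu u).$$
Let $g^S(x)=k^{-1/2}\sum_{i\in S}x_i$. For $2\le j\le d+1$, $U$ is centered and
$$|U|\le C\big(1+|g|+\sqrt{k/n}\,|g^S|\big)^{d-1}(1+|g^S|)^2,\qquad|\mathbb E\,UV|\le C\sqrt{k/n}.\tag{14}$$
The first bound is (6) with $j$ of the vectors restricted to $S$. For the second, $\mathbb E\,UV_i$ is $\sqrt n/k$ times a bounded combination of averages of $\binom{|I\cap S|}j$ over sets $I\ni i$. These averages are $O(k/n)$ if $i\in S$, and $O(k^2/n^2)$ otherwise.

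Let $\hat U=U1_{\{|g|\le L,\,|g^S|\le L\}}$, and define $\hat T_j$ accordingly. Call $u$ *$(\delta,c)$-diffuse* if $\sigma(u)\le\delta$ and $|\hat T_j(u,S)|\le\delta|S|$ for all $2\le j\le d+1$ and $1\le|S|\le cn$.

*Lemma 6:* Let $f_1,\dots,f_n$ have their first three derivatives bounded by a fixed constant, and let $\Psi(y)=\sum_if_i(y_i)$. Uniformly in $|s|\le1$, $m-n\le m'\le m$, $u$, $S$, and $j\geq 2$,
$$\mathbb E\exp\Big\{\Psi\Big(\sum_{\mu\le m'}\frac{\hat V(\xi^\mu u)}{\sqrt m}\Big)+s\lambda\sum_{\mu\le m'}\hat U(\xi^\mu u)\Big\}\le e^{n(Cs^2+C'|s|\sqrt{k/n}+o(1))}\,\mathbb Ee^{\Psi(G(u))}.$$
The constant $C'$ depends on the derivative bound, but $C$ does not.

*Proposition 2:*

a) For every $\epsilon>0$, whp $N(\kappa)\le e^{n(\Sigma+\epsilon)}$.

b) For every $\delta\in(0,1)$ there is $c>0$ such that whp at most $e^{n(\Sigma-c)}$ of the $\kappa$-stable states fail to be $(\delta,c)$-diffuse.

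*Proof:* We count on the event of Lemma 5. By (7), $h_i(u)=\hat h_i(u)+u_ib_i+\beta$, where
$$b=\frac1{\sqrt m}\sum_{\mu\in\Lambda(u)}A(g_\mu)\xi^\mu,\qquad\beta=-\frac1{\sqrt{nm}}\sum_{\mu\in\Lambda(u)}B(g_\mu).$$
Lemma 5 and the Cauchy–Schwarz inequality give
$$|\beta|\le C\sigma(u)/L^2,\qquad|b_i|\ge c\,\sigma(u)\ \text{ for at least }0.45n\text{ indices }i.\tag{15}$$

Fix a small $\eta>0$ and let $\bar t=2\sqrt D$. Let $K$ be a multiple of $\eta$ with $\Phi(\bar t+1-K)\le\eta$. Round $\beta\pm b_i$ upward to an element $y_i^\pm$ of $\{-K,-K+\eta,\dots,K,\infty\}$. A $\kappa$-stable state satisfies
$$\hat h_i(u)+y_i^{u_i}\ge\kappa,\qquad i=1,\dots,n.\tag{16}$$

Fix a candidate $\Lambda$ for $\Lambda(u)$, and condition on its memories. The array $(y_i^\pm)$ is determined by the signs of $O(n)$ affine functions of $|\Lambda|+1=o(n)$ real variables. So only $e^{o(n)}$ arrays can occur. Fix one of them, together with a pair $(b,\beta)$ producing it.

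When $\Lambda(u)=\Lambda$, we have $\hat h(u)=m^{-1/2}\sum_{\mu\notin\Lambda}\hat V(\xi^\mu u)$, and this sum is independent of the conditioning. We bound the expected number of $u$ for which the sum satisfies (16).

Take a smooth nondecreasing $f$, equal to $\log\eta$ on $(-\infty,-\eta]$ and to $0$ on $[0,\infty]$. Apply Lemma 6 with $s=0$ and $f_i(x)=f(x+y_i^{u_i}-\kappa)$, and sum over $u$. With $t=\zeta-\kappa$, this gives the bound
$$e^{o(n)}\,\mathbb E\prod_i\big[\Phi(t+y_i^++\eta)+\Phi(t+y_i^-+\eta)+2\eta\big].$$
The event $t>\bar t$ contributes at most $4^ne^{-2n}\le1$ to the expectation. For $0\le t\le\bar t$, the $i$th factor is at most
$$J_i(t)=\Phi(t+\beta+b_i)+\Phi(t+\beta-b_i)+4\eta,$$
and for $t<0$ it is at most $J_i(0)$. The expected number is therefore at most
$$e^{o(n)}\Big(1+\prod_iJ_i(0)+\max_{0\le t\le\bar t}e^{-n(t+\kappa)^2/2D}\prod_iJ_i(t)\Big).\tag{17}$$

*Case 1:* $\beta\le\eta$. Let $\Pi(t,b)=\Phi(t+b)+\Phi(t-b)$. Then $\Pi(0,b)=1$. For $t>0$, $\Pi(t,b)$ decreases strictly from $2\Phi(t)$ to $1$ as $|b|$ increases. Since $J_i(t)\le e^{5\eta}\Pi(t,b_i)$, (17) is at most $e^{n(\Sigma+5\eta+o(1))}$.

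If in addition $\sigma(u)>\delta$, then by (15) we may replace $\Sigma$ here by the positive part of
$$\max_{0\le t\le\bar t}\Big\{0.55\log(2\Phi(t))+0.45\log\Pi(t,c\delta)-\frac{(t+\kappa)^2}{2D}\Big\}.$$
This is strictly less than $\Sigma$, because the unique maximizer in (3) is positive. The gap does not depend on $\eta$.

*Case 2:* $\beta>\eta$. For odd $d$ and large $n$ we have $\beta\le0$. For $d=2$, Lemma 5a) gives $|\beta|\le C\lambda\to0$. So $d\ge4$ is even. By (15), at least $0.45n$ indices have $|b_i|\ge cL^2\beta$, and for these $J_i(t)\le1+5\eta$. Hence (17) is at most $2^{0.55n}e^{n(5\eta+o(1))}$, and $0.55\log2<\Sigma$ by (4).

Summing over sets $\Lambda$ and arrays and applying Markov's inequality proves a). It also proves the part of b) concerning $\sigma(u)$.

It remains to count the stable states with $|\hat T_j(u,S)|>\delta k$ for some $j$ and $S$. Use Lemma 6 with $s=\pm c_0\delta$, where $c_0$ is small, and note that $s\lambda\sum_\mu\hat U=sn\hat T_j/k$. For each $j$, $S$, and sign, the bound (17) acquires the factor
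$$\exp\big\{n\big(-c_0\delta^2/2+C'\sqrt{k/n}\big)\big\}.$$
First choose $\eta$ small in terms of $\delta$. Then choose $c$ so small that $C'\sqrt c$ and $n^{-1}\log\sum_{k\le cn}\binom nk$ are negligible beside $c_0\delta^2$. This proves b). □

### D. The Exponent

*Theorem 1:* Let $d\ge2$, $m/n\to\infty$, and $0\le\kappa\le\kappa_0$. For networks of homogeneous or power type,
$$\frac1n\log N(\kappa)\to\Sigma(\kappa)\qquad\text{in probability}.$$
Moreover, for each $\epsilon>0$ there is $K$ such that whp at least $e^{n(\Sigma(\kappa)-\epsilon)}$ states have $\kappa<h_i(u)\le K$ for all $i$.

*Proof:* By Proposition 2a), only the second assertion needs proof, and we may assume $\epsilon<\Sigma$. Take $\Theta$ from Lemma 4 with parameters $\Sigma/2$ and $\epsilon/2$. Put
$$\delta=\frac1{100\,\Theta^4},\qquad m_2=\Big\lfloor\Big(\frac\delta{4\Theta}\Big)^2m\Big\rfloor,\qquad m_1=m-m_2.$$
Splitting the memories gives $h=\sqrt{m_1/m}\,h^{(1)}+\sqrt{m_2/m}\,h^{(2)}$. Here $h^{(1)}$ and $h^{(2)}$ are the fields of two independent networks, both of superlinear load.

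Let $\mathcal A$ be the set of states supplied by Proposition 1 for $h^{(1)}$. Whp $|\mathcal A|\ge e^{n(\Sigma-\epsilon/2)}$. Let $p(u)$ be the point of $[\kappa+\delta,K]^n$ nearest to $h^{(1)}(u)$, and put
$$y(u)=\sqrt{m_1/m_2}\,\big(p(u)-h^{(1)}(u)\big).$$
Then $|y(u)|\le(1+o(1))\,4\Theta\sqrt{3\delta n}\le\sqrt n/\Theta$.

Condition on the first network and apply Lemma 4 to the second. Whp at least $e^{n(\Sigma-\epsilon)}$ states satisfy
$$\max_i\big|h_i(u)-\sqrt{m_1/m}\,p_i(u)\big|\le\delta/4.$$
Since $m_1/m\ge1-\delta^2/16$ and $\kappa\le1$, all the fields of these states lie in $(\kappa,K+1]$. □

For the homogeneous type, $\Sigma(0)/\log2$ is the exponent $w_d$ of [5]. Table I lists some values.

**TABLE I.** The exponent $w$ in $N(0)=2^{(w+o(1))n}$

| Type | $d$ | $D$ | $w$ |
|---|---|---|---|
| Homogeneous | 2 | 2 | 0.4265 |
| Homogeneous | 3 | 3 | 0.5124 |
| Homogeneous | 4 | 4 | 0.5721 |
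| Fourth power | 3 | 9/5 | 0.404 |
| Sixth power | 5 | 25/9 | 0.496 |

The scale $m\asymp n$ cannot be lowered for the power type.

*Proposition 3:* If the network is of power type and $m=o(n)$, then $N(0)\le e^{o(n)}$.

*Proof:* By strict convexity of $z^{d+1}$, a fixed point satisfies $u_i\sum_\mu\xi_i^\mu\langle\xi^\mu,u\rangle^d>0$ for every $i$. So the open orthant of $u$ meets the span of the memories. A subspace of dimension at most $m$ meets at most $2\sum_{j<m}\binom{n-1}j$ open orthants [20]. □

## IV. RADII OF ATTRACTION

### A. The Typical Radius

Put
$$r_n=\min\{n,\ \sqrt n\,m^{1/2d}\}.$$

*Theorem 2:* Under the hypotheses of Theorem 1, the following hold.

a) If $\kappa>0$, then for each $\epsilon>0$ there is $c>0$ such that whp at least $e^{n(\Sigma(\kappa)-\epsilon)}$ of the $\kappa$-stable states have radius of attraction at least $c\,r_n/\log(en/r_n)$.

b) There are $c,C>0$ such that whp all but a fraction $e^{-cn}$ of the $\kappa$-stable states have radius of attraction at most $Cr_n$.

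*Proof of a):* Choose $\delta$ small in terms of $\kappa$. Apply Proposition 2b), and then Theorem 1 with a sufficiently small error in the exponent. Whp at least $e^{n(\Sigma-\epsilon)}$ states are $(\delta,c)$-diffuse and have all their fields in $[\kappa,K]$.

Let $r=\lfloor c_1r_n/\log(en/r_n)\rfloor$, with $c_1\le\min\{c,1\}$ so small that $r\log(2en/r)\le\delta r_n/10$. We claim that whp every such state satisfies
$$|T_j(u,S)|\le C\delta k,\qquad 2\le j\le d+1,\quad1\le k=|S|\le r.\tag{18}$$
Diffuseness bounds $\hat T_j$. It remains to show that the memories with $\max\{|g|,|g^S|\}>L$ contribute at most $C\delta\sqrt{nm}$ to $\sum_\mu|U|$.

Those with $|g^S|\le|g|$ lie in $\Lambda(u)$. By (14) and Lemma 5a), they contribute at most
$$C\sum_{\mu\in\Lambda(u)}|g_\mu|^{d+1}\le C\sigma(u)\sqrt{nm}.\tag{19}$$

For the others we have $|g|\le M$, because $\sigma(u)\le1$. Also $\sqrt{k/n}\,|g^S|\le k/\sqrt n\le M$. So (14) gives $|U|\le CY$, where
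$$Y=\min\{|g^S|,M\}^{d-1}(g^S)^2\,1_{\{|g^S|>L\}}.$$
Since $\mathbb Ee^{3(g^S)^2/8}\le2$, we have $\mathbb E\exp\big(Y/(4M^{d-1})\big)\le1+CM^{1-d}e^{-L^2/16}$. Using $M^d=\sqrt m$, we get for large $n$
$$\mathbb P\Big(\sum_\mu Y(\xi^\mu u)>\delta\sqrt{nm}\Big)\le e^{-\delta\sqrt nM/5}\le e^{-\delta r_n/5}.$$
This event depends only on $S$ and the restriction of $u$ to $S$. There are at most $(2en/r)^r\le e^{\delta r_n/10}$ such pairs, so (18) follows.

Let $u^S$ be $u$ with the nodes of $S$ reversed. Expanding $(-1)^{|I\cap S|}=(1-2)^{|I\cap S|}$ gives
$$H(u^S)-H(u)=-\sum_{j\ge1}(-2)^jT_j,\qquad\sum_{i\in S}h_i(u^S)=-\sum_{j\ge1}j(-2)^{j-1}T_j.$$
Here $T_1=\sum_{i\in S}h_i(u)\in[\kappa k,Kk]$. So for small $\delta$ and $1\le k\le r$,
$$\kappa k\le H(u^S)-H(u)\le3Kk,\qquad\sum_{i\in S}h_i(u^S)<0 .$$

We conclude as in [7]. A trajectory starting at distance less than $\kappa r/(3K)$ has too little energy ever to reach distance $r$. It therefore ends at a fixed point within distance $r$ of $u$, and by the last inequality this can only be $u$. □

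*Proof of b):* By Theorem 1 and Proposition 2b), it suffices to treat states with $\sigma(u)\le1$. Let $t=C_0r_n/n$, with $C_0$ large. If $t>1/2$ there is nothing to prove. So assume $t\le1/2$, in which case $r_n=\sqrt nM$ and $m\le n^d$. We find a state of lower energy within distance $2tn$ of $u$. No trajectory from that state can reach $u$.

Extend $H$ multilinearly to $[-1,1]^n$. Lemma 5b) and (19) give $|H_k(u)|\le Cn$. Hence $\bar u=(1-t)u$ satisfies $|H(\bar u)-H(u)|\le Ctn$.

Let $m_0=\lceil C_1n\rceil$, and let $H'$ be the part of $H$ due to the memories with index above $m_0$. For $\mu\le m_0$ put $v^\mu=\bar u+t\xi^\mu$. Given $H'$, the variables $H'(v^\mu)-H'(\bar u)$ are independent centered polynomials of degree at most $d+1$ in independent signs.

By Bonami's inequality $\mathbb EY^4\le9^{d+1}(\mathbb EY^2)^2$ for such polynomials [21], each is nonpositive with probability at least $c$. For large $C_1$, Chernoff's bound and a union bound show that whp, for every $u$, at least $n$ of them are nonpositive. Choose one of these indices $\mu$ outside $\Lambda(u)$.

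Whp we also have
$$\sum_{\nu\le m_0,\,\nu\ne\mu}\big(1+|g(\xi^\mu\xi^\nu)|\big)^{2d+2}\le Cn\qquad\text{for every }\mu\le m_0.$$
Indeed, for fixed $\mu$ the summands are independent with bounded moments, so a fourth moment bound gives failure probability $O(n^{-2})$. By (6), the memories $\nu\le m_0$ other than $\mu$ therefore contribute to $H(v^\mu)-H(\bar u)$ at most
$$C\lambda t\sum_{\nu\le m_0,\,\nu\ne\mu}(1+|g_\nu|)^d\big(1+|g(\xi^\mu\xi^\nu)|\big)^{d+1}\le C\lambda t\sqrt{nL^{2d}+m}\,\sqrt n\le Ctn.$$

For memory $\mu$ itself, $g(\xi^\mu v^\mu)=C_0M+O(L)$ and $L=o(M)$. By Lemma 1a), it contributes at most $-c\lambda(C_0M)^{d+1}=-cC_0^{d+1}r_n$. Altogether, for large $C_0$,
$$H(v^\mu)-H(u)\le(CC_0-cC_0^{d+1})r_n\le-r_n.$$

Finally, replace each $u_i$ by $\xi_i^\mu$ independently with probability $t$. The resulting state has mean energy $H(v^\mu)$. It lies farther than $2tn$ from $u$ with probability at most $e^{-\sqrt n/3}$, and $|H|$ is bounded by a polynomial in $n$. So some outcome within distance $2tn$ has energy below $H(u)$. □

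Thus, for $m=o(n^d)$, a fixed positive margin does not in general give a radius of attraction proportional to $n$.

### B. Fixed Points with Linear Radius

Theorem 2b) allows an exponentially large exceptional set. At linear radius, much more is true.

*Theorem 3:* Let $m/n\to\infty$ and $m=o(n^d)$. For each $\varrho\in(0,1)$ there is $C$ such that whp at most $m^C$ fixed points have radius of attraction at least $\varrho n$.

*Proof:* Let $\omega_\nu(u)=\langle\xi^\nu,u\rangle/n$. Let $\tilde\omega_\nu(u)$ equal $\omega_\nu(u)$ for $\nu\in\Lambda(u)$, and zero otherwise. We have $L=o(\sqrt n)$ and $n=o(\lambda n^{(d+1)/2})$. So Lemmas 1a) and 5 give whp, uniformly in $u$,
$$H(u)=-c_n\lambda n^{(d+1)/2}\Big(\sum_\nu\tilde\omega_\nu(u)^{d+1}+o(1)\Big),\qquad\sum_\nu\tilde\omega_\nu(u)^2\le4.\tag{20}$$

Fix a small $\eta>0$. Encode $u$ by rounding each $\omega_\nu(u)$ toward zero to a multiple of $\eta$. At most $4/\eta^2$ entries are nonzero, so there are at most $m^C$ codes. Suppose two distinct fixed points $u,u'$, both of radius at least $\varrho n$, share a code. The set $S$ on which they differ has $|S|>\varrho n$, and
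$$\Big|\frac1n\sum_{i\in S}u_i\xi_i^\nu\Big|=\tfrac12|\omega_\nu(u)-\omega_\nu(u')|\le\eta\qquad\text{for all }\nu.$$

Whp the vectors $\xi^\mu\xi^\nu$, $\mu<\nu$, have pairwise inner products that are uniformly $o(n)$. If $J$ of them have inner product exceeding $\eta n$ in modulus with the indicator of $S$, the Cauchy–Schwarz inequality gives $J^2\eta^2\le J+o(J^2)$. Thus $J\le2/\eta^2$. We can therefore choose $\mu\notin\Lambda(u)$ with
$$\Big|\sum_{i\in S}\xi_i^\mu\xi_i^\nu\Big|\le\eta n\qquad\text{for all }\nu\ne\mu.$$

Replace each $u_i$, $i\in S$, by $\xi_i^\mu$ independently with probability $\varrho/2$. By Hoeffding's inequality, some outcome $v$ lies within distance $\varrho n$ of $u$ and satisfies
$$\omega_\mu(v)\ge\varrho^2/2-2\eta,\qquad|\omega_\nu(v)-\omega_\nu(u)|\le2\eta\quad(\nu\ne\mu).$$
Since $d\ge2$, for $\nu\ne\mu$ we get
$$\big|\tilde\omega_\nu(v)^{d+1}-\tilde\omega_\nu(u)^{d+1}\big|\le3(d+1)\eta\,\big(\tilde\omega_\nu(v)^2+\tilde\omega_\nu(u)^2\big).$$
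Passing from $u$ to $v$ thus increases the first sum in (20) by at least $(\varrho^2/2-2\eta)^{d+1}-24(d+1)\eta$. This is positive for small $\eta$. Then $H(v)<H(u)$, contradicting the assumption on the radius of $u$. □

Theorem 2a), with $\kappa$ small, gives the converse.

*Corollary 1:* If $m=\Omega(n^d)$, then for each $\epsilon>0$ there is $\varrho>0$ such that whp at least $e^{n(\Sigma(0)-\epsilon)}$ fixed points have radius of attraction at least $\varrho n$.

## V. CONCLUSION

A higher order outer product network comes to resemble a spin glass in two stages. The number of fixed points has the spin glass exponent at every superlinear load. The radii of attraction then grow roughly as $\sqrt n\,m^{1/2d}$, and exponentially many extraneous fixed points acquire a linear radius only at loads of order $n^d$.

Several questions remain. We have not determined the exponent when $m/n$ has a finite positive limit. Our range of margins does not extend to the critical margin of [5]. The two bounds of Theorem 2 differ by a logarithm when $m=o(n^d)$. Odd powers in the energy, which create an external field, and the spectral algorithm are not covered.

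## APPENDIX A
## THE SECOND MOMENT

*Verification of (4):* By continuity, it suffices to obtain strict inequalities at $\kappa=0$. We have $D\ge1.8$, $\Phi(0.72)=0.76423\ldots$, and $\psi(0.72)=0.40282\ldots>0.72/1.8$. Hence $t_0>0.72$ and $\theta<0.403$. Taking $t=0.72$ in (3) gives $\log2-\Sigma(0)<0.413$.

At the maximum of $t\psi(t)$ on $t>0$ we have $t^2+t\psi(t)=1$. The left side is increasing and equals $0.995\ldots$ at $t=0.837$. So $D\theta^2=t_0\psi(t_0)<1-0.837^2<0.3$.

For even $d\ge4$, taking $t=1$ in (3) gives $\Sigma(0)>0.395>0.55\log2$. □

Let $\Phi_r$ be the standard bivariate normal distribution function with correlation $r$, and put
$$W(r)=\max_x\{\log\Phi_r(x,x)-2\theta x\}.$$

*Lemma A.1:* For $0\le r\le3/4$,
$$W(r)-W(0)\le\theta^2r+0.235r^2,\qquad W(-r)-W(0)\le-\theta^2r+0.375r^2.$$

*Proof:* Let $|r|\le3/4$ and $s=\sqrt{1-r^2}$. The function $\log\Phi_r(x,x)$ is strictly concave. Its slope at zero is $\varphi(0)/\big(\frac14+\frac{\arcsin r}{2\pi}\big)>1>2\theta$, so the maximizer $x$ is positive. With $y=(1-r)x/s$, it satisfies
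$$\theta=\varphi(x)\Phi(y)/\Phi_r(x,x).\tag{21}$$
Since $\partial_r\Phi_r$ is the bivariate density, the envelope theorem gives $W'(r)=\theta\psi(y)/s$.

Let $z$ be the first coordinate of the normal pair, conditioned on both coordinates being at most $x$. Its density is $\varphi(t)\Phi((x-rt)/s)/\Phi_r(x,x)$ for $t\le x$. Direct integration, integration by parts, and (21) give
$$\mathbb E\,\psi\big(y+r(x-z)/s\big)=s\theta,\qquad\mathbb E(x-z)=x+(1+r)\theta.\tag{22}$$
We use that $\psi$ is convex with $-1<\psi'<0$ [22], that $\psi'(0)=-2/\pi$, and that $\theta^2\le0.1625$.

Suppose $r\ge0$. Then $\Phi_r(x,x)\ge\Phi(x)\Phi(y)$, so $\theta\le\psi(x)$. Hence $x\le t_\kappa$ and $\theta x\le D\theta^2\le0.3$. By (22),
$$W'(r)-\theta^2\le\frac2\pi\,\frac r{1-r^2}\big(0.3+0.1625(1+r)\big),$$
which is at most $0.47r$ for $r\le1/2$.

For $1/2\le r\le3/4$, the bound $\psi(y)\le\psi(0)<0.798$ gives
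$$W'(r)-\theta^2\le0.403\,(0.798/s-0.403).$$
The right side is convex in $r$. It is below $0.21$ at $r=1/2$ and below $0.33$ at $r=3/4$, so it too is at most $0.47r$.

Suppose $r<0$. Then $\Phi_r(x,x)\ge2\Phi(x)-1\ge2x\varphi(x)$, so $\theta x\le1/2$. By (22), for $|r|\le1/3$,
$$W'(r)\ge\theta^2-\frac{|r|}{1-r^2}\,\theta(x+\theta)\ge\theta^2-\tfrac34|r|.$$
For $|r|>1/3$ the last bound is trivial, since $W'\ge0$. Integration finishes the proof. □

*Proof of Lemma 2:* Put $R=\log2-\Sigma$ and
$$I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)}.$$
At most $4^ne^{-nI(q)}$ pairs $(u,v)$ have overlap $q$. It suffices to show, uniformly in $q$, that both states are counted by $N_G$ with probability at most $e^{n(I(q)-2R)+o(n)}$.

If $|q|\ge0.84$, use the probability for one state, $\mathbb E\Phi(\zeta-\kappa)^n=e^{-nR+o(n)}$. This suffices because $R\le0.414<I(0.84)=0.4143\ldots$.

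Now let $|q|\le0.84$. Put $r=\rho(q)$ and $r'=\rho'(q)$, so that $|r|\le3/4$. Let $\varsigma=\pm1$ be the sign of $r'$. For an independent standard normal $Z$, add $\sqrt{|r'|/2n}\,Z\tau$ to $G(u)$, and subtract $\varsigma$ times this vector from $G(v)$. By (5), the new pair has the law of
$$(z_i+\zeta+\tau_ib,\ \ z_i'+\zeta'+\varsigma\tau_ib)_{i\le n}.$$
Here $(z_i,z_i')$ is a standard normal pair with correlation $\tau_ir$, the variables $\zeta,\zeta'$ are $\mathcal N(0,D/n)$, and $b$ is $\mathcal N(0,|r'|/2n)$. All these ingredients are independent.

On $|Z|\le1$, the perturbation changes each field by at most $\sqrt{D/n}$. So, at the cost of a constant factor, we may work with the new pair at margin $\kappa-\sqrt{D/n}$.

Log-concavity and symmetry give $\Phi_r(x,x')\le e^{W(r)+\theta(x+x')}$. Apply this at each node, and integrate over $\zeta,\zeta',b$. Since $W(0)-2\theta\kappa+D\theta^2=-2R$, the probability in question is at most $e^{n(\Gamma(q)-2R)+o(n)}$, where
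$$\Gamma(q)=\theta^2q^2(r')_++\tfrac{1+q}2W(r)+\tfrac{1-q}2W(-r)-W(0).$$

We must show $\Gamma\le I$. For odd $d$, $\Gamma$ is even. For even $d$ and $q<0$ we have $r'<0$, and Lemma A.1 gives $\Gamma\le0.375q^4\le I$. Also $\Gamma(0)=0$.

So let $0<q\le0.84$ and $z=q^2$. Since $0.07q\ge z/12$, Lemma A.1 gives
$$\Gamma(q)\le\theta^2(q^2r'+qr)+(0.305-z/12)\,r^2.$$
For the homogeneous type, (4) yields
$$\Gamma(q)/z\le0.4625\sqrt z+(0.305-z/12)\,z.\tag{23}$$
For the power type, $a_1^2\le0.6$ and the oddness of $\rho$ give $r\le q(0.6+0.4z)$ and $q^2r'+qr\le z\,(1.2+(D-0.2)z)$. Hence
$$\Gamma(q)/z\le(0.195+0.2675z)+(0.305-z/12)(0.6+0.4z)^2.\tag{24}$$
On the other hand,
$$I(q)/z\ge\tfrac12+\tfrac z{12}+\tfrac{z^2}{30}+\tfrac{z^3}{56}.\tag{25}$$

On $(0,1]$, the first summands of (23) and (24) have slope at least $0.23$, and the second summands are increasing. The right side of (25) has slope at most $0.21$. It therefore suffices to compare at $z=0.84^2$. There the right sides of (23) and (24) are below $0.563$ and $0.576$, and that of (25) is above $0.581$. □

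## APPENDIX B
## REPLACEMENT AND UNIFORM ESTIMATES

*Proof of Lemma 3:* Write $G=m^{-1/2}\sum_\mu G^\mu$, where the $G^\mu$ are independent copies of $G$. Let $V^\mu(u)=V(\xi^\mu u)$ and
$$S^\mu=m^{-1/2}\Big(\sum_{\nu<\mu}V^\nu+\sum_{\nu>\mu}G^\nu\Big).$$
Let $\langle\cdot\rangle$ denote the average over $u$ with weights proportional to $e^{-\Psi(S^\mu(u))}$. For $E\in\{V^\mu,G^\mu\}$, put
$$X(u)=\Psi(S^\mu(u))-\Psi\big(S^\mu(u)+m^{-1/2}E(u)\big),\qquad J_\mu(E)=\log\langle e^X\rangle .$$
Then $\log Z(h)-\log Z(G)=\sum_\mu[J_\mu(V^\mu)-J_\mu(G^\mu)]$.

Write $X=X_1+X_2+X_3$ for the linear term, the quadratic term, and the remainder in Taylor's formula. By (8) and (9), given $S^\mu$, every $L^r$ norm of $X_j(u)$ is $O(\lambda^j)$. Put
$$Y=X-\langle X\rangle,\qquad Q_\mu(E)=\langle X_1+X_2\rangle+\tfrac12\big(\langle X_1^2\rangle-\langle X_1\rangle^2\big).$$

For $E=V^\mu$ we need only a lower bound, and this requires no exponential moments. With $z=\langle Y^2/2+Y^3/6\rangle$, we have $\langle e^Y\rangle\ge1+z_+$. Hence $\log\langle e^Y\rangle\ge z-z^2$. So $J_\mu(V^\mu)\ge Q_\mu(V^\mu)$, up to an error that is $O(\lambda^3)$ in $L^1$.

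For $E=G^\mu$, the bound $|X|\le|X_1|+C|G^\mu(u)|^2/m$ shows that each fixed exponential moment of $|X|$ stays bounded. Since
$$\log\langle e^Y\rangle\le\langle Y^2\rangle/2+\langle|Y|^3e^{|Y|}\rangle,$$
we get $J_\mu(G^\mu)\le Q_\mu(G^\mu)$, up to an error of the same order.

By Lemma 1c) and (9), the means of $Q_\mu(V^\mu)$ and $Q_\mu(G^\mu)$ given $S^\mu$ differ by $o(\lambda^2)$, uniformly. After these means are subtracted, the first sequence consists of martingale differences in increasing order of $\mu$, and the second in decreasing order. Each sum has variance $O(m\lambda^2)=O(n)$. The total error is therefore $o(m\lambda^2)+O(\sqrt n)=o(n)$. □

*Proof of Lemma 5:* The number of sets is at most $(em/\ell)^\ell$. This is $e^{o(n)}$, because $m/\ell=L^{4d+2}/4$.

a) Since $\mathbb Ee^{3g^2/8}\le2$, we have $\mathbb E\exp(g^21_{\{|g|>L\}}/4)\le1+2e^{-L^2/8}$. Also $me^{-L^2/8}=o(n)$. So a given $u$ violates a) with probability at most $e^{-n+o(n)}$. Sum over the $2^n$ states.

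b) The summands $\lambda F_k1_{\{|g|\le L\}}$ are bounded, because $\lambda L^{d+1}\le1$. They have second moment $O(\lambda^2)$ and mean $O(\lambda e^{-L^2/4})=o(\lambda^2)$. Hence $\mathbb Ee^{\pm\hat H_k(u)}\le e^{Cn}$, and a union bound applies again.

c) Szarek's inequality [23] states that $\mathbb E|\sum_\mu p_\mu\xi_i^\mu|\ge|p|/\sqrt2$. By the Cauchy–Schwarz inequality, each coordinate has modulus at least $|p|/40$ with probability at least $(2^{-1/2}-1/40)^2>0.46$.

As $p$ varies, these events are unions of two half-spaces in dimension $o(n)$. They cut out at most $e^{o(n)}$ subsets of any $2n$ points. The Vapnik–Chervonenkis inequality [24] bounds the probability that some empirical frequency deviates by $\epsilon$ by this number times $4e^{-n\epsilon^2/8}$. Take $\epsilon=0.01$ and sum over $\Lambda$. □

*Proof of Lemma 6:* Fix $z\in\mathbb R^n$. For one memory, with $x=\xi u$, put
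$$X=\Psi\big(z+m^{-1/2}\hat V(x)\big)-\Psi(z)+s\lambda\hat U(x),\qquad X'=\Psi\big(z+m^{-1/2}G(u)\big)-\Psi(z).$$
By (8), (14), and $\lambda L^{d+1}\le1$,
$$|X|\le C'\big(1+|\langle\nabla\Psi(z),x\rangle|/\sqrt n\big).$$
So $\mathbb Ee^{2|X|}$ is bounded, and $X$ has $L^6$ norm $O(\lambda)$. Hence
$$\mathbb Ee^X=1+\mathbb EX+\tfrac12\mathbb EX^2+O(\lambda^3),$$
and the same holds for $X'$. In particular, $\mathbb Ee^{X'}=1+O(\lambda^2)$.

Expand $\Psi$ to second order in these expressions. Removing the truncations costs $O(\lambda e^{-L^2/4})=o(\lambda^2)$. The terms not involving $U$ then agree up to $o(\lambda^2)$, by Lemma 1c). The remaining terms are
$$\tfrac12s^2\lambda^2\,\mathbb EU^2+s\lambda m^{-1/2}\langle\nabla\Psi(z),\mathbb E\,UV\rangle.$$
By (14), uniformly in $z$,
$$\mathbb Ee^X\le\exp\big\{\lambda^2\big(Cs^2+C'|s|\sqrt{k/n}+o(1)\big)\big\}\,\mathbb Ee^{X'}.$$

Use this to replace the $m'$ summands one at a time by independent Gaussian ones, conditioning each time on the others. Then insert the missing $m-m'\le n$ Gaussian summands, at a cost of $e^{O(n\lambda^2)}=e^{o(n)}$. Since $m\lambda^2=n$, the lemma follows. □
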